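# Distributing Controller States for Communication-Free Synchronization of Single-Input Single-Output Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the controller states needed for synchronization can be distributed among agents that do not communicate. Each of $N$ controllable and observable single-input single-output followers measures only its local output synchronization error. Their graph is strongly connected, and their orders add up to $n$. Arbitrary pole placement requires at least $n-N$ controller states in total. For generic followers, we prove that every distribution of $n+2N$ states suffices, provided that each follower receives at least three. For stabilization of generic followers, every distribution of $2n+N$ states suffices, even if some followers receive none. We also give explicit conditions for nongeneric followers. In particular, on undirected graphs, all followers outside any connected set with enough states can use static gains, whatever their dynamics. Adding internal models yields data-based output synchronization. The results are existence theorems, and the design is centralized.

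## I. INTRODUCTION

Agents with different dynamics are usually synchronized by dynamic controllers. In the standard architecture, every agent stabilizes its own plant, runs a model of the common trajectory, and transmits the state of this model to its neighbors [2]. Designs that only use relative output measurements are known under additional conditions, such as an acyclic graph [3], minimum-phase agents [4], or the feasibility of structured matrix inequalities [5].

The same distinction appears in data-based control. Lopez and Müller [1] synchronize identical agents with agent-dependent static gains acting on the local synchronization error. For heterogeneous agents they use dynamic controllers that exchange their states. Controller states are also exchanged in the recent design [6]. Suppose instead that heterogeneous agents keep the first structure of [1], so that each one only processes its own synchronization error. Which agents must then have dynamic controllers, and how many states does each need?

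Decentralized control theory gives partial answers. Stabilization is possible if the fixed modes are stable [7]. In a strongly connected plant without fixed modes, all controller dynamics can be concentrated in one channel [8]. Anderson and Linnemann [9] posed the problem of distributing the dynamics, and obtained splits with at most $n-2$ states for almost all plants of order $n$ with two scalar channels. Conditions for generic plants with more channels are given in [10], [11]. These genericity results do not cover multiagent systems, whose transfer matrices are constant matrices times diagonal ones.

In this paper, we show that the states can be distributed almost freely. Consider $N$ controllable and observable single-input single-output followers of total order $n$ on a strongly connected graph. They may be unstable and nonminimum phase.

1. For generic followers, the poles can be placed arbitrarily with any controller orders $r_i\ge3$ such that $\sum r_i\ge n+2N$. This is within three states per follower of the necessary condition $\sum r_i\ge n-N$. Theorem 1 gives a version for all followers.
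2. On undirected graphs, all followers outside a connected set $D$ can use static gains, without any genericity assumption. The members of $D$ cover their own dynamics and share the remaining states in any proportion (Theorem 2).
3. For stabilization, $D$ can be any nonempty set in a directed graph. The other followers can be static if they have relative degree one and none of their unstable zeros is a pole or zero of another follower (Theorem 3).

Thus a complicated follower can be controlled by many simple and distant ones, without any exchange of messages. To our knowledge, such results were not previously available.

We build on the method of perturbing a dependent compensator, that is, one whose closed-loop polynomial vanishes identically [11], [12]. That method needs a surjective derivative, which fails at our compensators because all followers have a zero at infinity. We use a topological degree instead, in the spirit of [13], and compute it by counting signed permutations, as in [14]. Our transfer of states resembles the smoothing of unions of rational curves [15]. The proof of Theorem 3 uses the averaging effect of strong coupling, known as blended dynamics [16].

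Section II states the problems. Section III develops the tools, and Section IV proves the main results. Section V applies them to data-based synchronization. Sections VI and VII contain examples and conclusions.

## II. PRELIMINARIES

### A. Notation

The space of real polynomials of degree at most $k$ is $\mathcal P_k$, with $\mathcal P_{-1}=\{0\}$. Polynomial division gives $f=\operatorname{quo}(f,h)h+\operatorname{rem}(f,h)$. The principal submatrix of $M$ with index set $S$ is $M_S$, and an empty determinant equals one.

We use standard properties of the Brouwer degree [18]. It is homotopy invariant, it is multiplicative for product maps, and it counts the preimages of a regular value with their Jacobian signs. It is positive at an isolated zero of a holomorphic map.

### B. Agents and data

Consider the followers and the leader

$$\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\quad i=1,\dots,N,\qquad \dot x_0=A_0x_0,\quad y_0=C_0x_0,$$

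where $x_i\in\mathbb R^{n_i}$, $n_i\ge1$ and $N\ge2$. Let $n=\sum_{i=1}^Nn_i$.

**Assumption 1.** All inputs and outputs are scalar, and each follower is controllable and observable.

For a signal $\xi$, let $\mathcal H_T(\xi)=[\xi(0)\ \ \xi(T)\ \cdots\ \xi((M-1)T)]$. Consider an input that is constant on consecutive intervals of length $T$, where $T\operatorname{Im}(\lambda-\lambda')$ is not a nonzero multiple of $2\pi$ for any eigenvalues $\lambda,\lambda'$ of $A_i$. It is *piecewise constant persistently exciting* (PCPE) of order $L$ if the Hankel matrix of its values with $L$ rows has full row rank.

**Lemma 1** ([17]). If $(A_i,B_i)$ is controllable and $u_i$ is PCPE of order $n_i+1$, then $[\mathcal H_T(u_i)^\top\ \mathcal H_T(x_i)^\top]^\top$ has full row rank.

Write the transfer function of follower $i$ as $P_i=b_i/a_i$, with $a_i$ monic of degree $n_i$ and coprime to $b_i$. If $\rho_i$ is the relative degree, we count $\infty$ as a zero of multiplicity $\rho_i$. A point is *shared* if it is a pole or zero of at least two followers. Define:

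- $\omega_i$, the number of shared points in $\mathbb R\cup\{\infty\}$ at which $P_i$ has a pole or zero of odd multiplicity;
- $\nu_i$, the smaller of the number of simple poles of $P_i$ and the number of its simple unshared zeros.

**Definition 1.** The followers are *generic* if all $\rho_i=1$ and all finite poles and zeros are simple and unshared.

This holds for almost all $(A_i,B_i,C_i)$, and it implies $\omega_i=1$ and $\nu_i=n_i-1$.

### C. Graph theory definitions

The followers form a directed graph with weights $w_{ij}\ge0$ and Laplacian $\mathcal L$. The pinning gains are $g_i\ge0$, and $H=\mathcal L+\operatorname{diag}_i\{g_i\}$.

**Assumption 2.** The graph is strongly connected, and some $g_i$ is positive.

Assumptions 1 and 2 hold throughout. An M-matrix has nonpositive off-diagonal entries and eigenvalues with nonnegative real parts. We use the following facts [19, Ch. 6]:

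- The matrix $H$ and its principal submatrices are nonsingular M-matrices, whose eigenvalues have positive real parts.
- Proper principal submatrices of an irreducible singular M-matrix are nonsingular M-matrices.
- If a real matrix has nonpositive off-diagonal entries, the smallest real part of its eigenvalues is itself an eigenvalue.

### D. The order distribution and synchronization problems

Follower $i$ measures only

$$\delta_i=\sum_{j=1}^Nw_{ij}(y_i-y_j)+g_i(y_i-y_0)$$

and applies a controller $u_i=-(q_i/p_i)\delta_i$ with $r_i$ states. Here $p_i$ is real and monic of degree $r_i$, and $q_i\in\mathcal P_{r_i}$. The closed-loop characteristic polynomial is

$$\chi=\det\big(\operatorname{diag}_i\{a_ip_i\}+\operatorname{diag}_i\{b_iq_i\}H\big).\tag{1}$$

We call $r=(r_1,\dots,r_N)$ *assignable* if every real monic polynomial of degree $n+\sum r_i$ has the form (1). We call it *stabilizing* if some Hurwitz polynomial does.

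**Problem 1.** Find conditions under which $r$ is assignable or stabilizing.

**Problem 2.** Find controllers such that $\chi$ is Hurwitz and $y_i(t)-y_0(t)\to0$ for all $i$ and all initial states.

**Remark 1.** The controllers have $\sum(2r_i+1)$ coefficients. Hence assignability requires

$$\sum_{i=1}^Nr_i\ge n-N.\tag{2}$$

Without strong connectivity, (1) factors over the strong components, and the count (2) applies to each of them. States can therefore only be pooled within a component.

## III. PERTURBATION OF DEPENDENT CONTROLLERS

We first construct controllers for which (1) vanishes identically, with the states in the desired places. We then show that their perturbations produce every small polynomial, and hence, by scaling, every polynomial.

### A. A result on the graph matrix

For pairs $c_i=(c_{i1},c_{i2})$, define

$$\Psi(c_1,\dots,c_N)=\det\big(\operatorname{diag}_i\{c_{i1}\}+\operatorname{diag}_i\{c_{i2}\}H\big).$$

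This function is linear in each $c_i$.

Choose a real $s_0$ that is not a pole or zero of any follower, and set $\zeta=1/(s-s_0)$. The map $f(s)\mapsto\zeta^kf(s_0+1/\zeta)$ is a linear bijection of $\mathcal P_k$. We apply it with $k=n_i$ to $a_i,b_i$, with $k=r_i$ to $p_i,q_i$, and with $k=n+\sum r_i$ to $\chi$, keeping the same letters. Then (1) is unchanged. The polynomials $a_i,b_i$ are now coprime of degree exactly $n_i$, with $a_i(0)=1$ and $b_i(0)=0$. Being monic in $s$ means having value one at $\zeta=0$.

A tuple $c$ is *admissible* for $r$ if $c_i=(a_ip_i,b_iq_i)$ with $p_i,q_i\in\mathcal P_{r_i}$. If $\Psi(c)$ has value one at $\zeta=0$, then $\prod p_i(0)=1$. Dividing each $c_i$ by $p_i(0)$ then gives proper controllers without changing $\Psi(c)$. Since $\Psi$ is linear in $c_1$, it follows that $r$ is assignable whenever $\Psi$ maps the admissible tuples onto a neighborhood of zero.

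For $V\in(\mathbb C\cup\{\infty\})^N$, let $\Psi(V)$ be the value of $\Psi$ at the pairs $(V_i,1)$, using $(1,0)$ when $V_i=\infty$. It is the determinant of $H+\operatorname{diag}_i\{V_i\}$ after deleting the indices with $V_i=\infty$.

Fix a nonempty set $D$ of followers. We call $V$ *critical* if:

- $V_i<0$ for $i\in D$, and $V_i\in\{0,\infty\}$ otherwise;
- $D$ lies in one strong component $K$ of the subgraph on $\{i:V_i\ne\infty\}$;
- $(H+\operatorname{diag}_i\{V_i\})_K$ is a singular M-matrix.

**Lemma 2.**

(a) For some $\mu>0$, the point $V^0$ with entries $-\mu$ on $D$ and $0$ elsewhere is critical.

(b) Let $V$ be critical. Increasing one or more of its entries in $K$, possibly to $\infty$, makes $\Psi$ positive. For distinct $j,k\in K$, the function $\Psi$ is a nondegenerate bilinear form in the arguments $j,k$ when the others are fixed at $V$.

(c) Let $V$ be critical, $j\in K\setminus D$ and $k\in D$. Suppose that $D$ lies in one strong component of $K\setminus\{j\}$. After setting $V_j=\infty$, exactly one value of $V_k$ makes $\Psi$ vanish, and the resulting point is critical.

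*Proof:* For (a), increase $\mu$ from zero until the smallest real eigenvalue vanishes. This happens because the diagonal entries in $D$ eventually become negative.

For (b), the matrix is block triangular with respect to the strong components. The blocks other than $K$ are principal submatrices of $H$. For $x$ supported in $K$, expansion in principal minors gives

$$\Psi(V+x)=\sum_{\emptyset\ne S\subseteq K}\pi_S\prod_{i\in S}x_i,\qquad\pi_S>0.\tag{3}$$

Setting an entry to $\infty$ amounts to taking the coefficient of the corresponding $x_i$, so positivity follows. Writing $\pi_j=\pi_{\{j\}}$, the bilinear form has determinant $-\pi_j\pi_k\ne0$.

For (c), the equation is $\pi_j+\pi_{\{j,k\}}x_k=0$, so $x_k<0$. At $x_k=0$, the block containing $D$ is a nonsingular M-matrix. As $x_k$ decreases, it remains one until its determinant vanishes. ∎

### B. Transfer of states between followers

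**Definition 2.** A *chart* with degrees $e_1,\dots,e_N$ is a smooth family $c^\varphi$, with $c_i^\varphi\in\mathcal P_{e_i}^2$, such that $\Psi(c^\varphi)=\varphi$ for all $\varphi$ near zero in $\mathcal P_e$, where $e=\sum e_i$. If no pair $c_i^0(\lambda)$ vanishes, the *value* of the chart at $\lambda\in\mathbb C$ is the tuple of ratios $c_{i1}^0(\lambda)/c_{i2}^0(\lambda)$ on the Riemann sphere.

The *initial chart* has all degrees zero. It consists of the pairs $(V_i^0,1)$, with $\varphi/\pi_k$ added to $V_k^0$ for one $k\in D$. Its value is $V^0$ everywhere.

The next lemma inserts dynamics $\beta/\alpha$ at follower $j$ and lets the members of $D$ compensate for them.

**Lemma 3.** Consider a chart with $e_j=0$ and $c_j^\varphi\equiv(0,1)$, where $j\notin D$. Let $\alpha,\beta$ be coprime real polynomials of the same degree, and let $\beta=\prod_{k\in D}\beta^{(k)}$ with pairwise coprime real factors. Suppose that, at each root of each $\beta^{(k)}$, the value of the chart is defined and $\Psi$ is nondegenerate there in the arguments $j,k$.

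Then, for every small $\epsilon>0$, there is a new chart in which $c_j\equiv(\epsilon\alpha,\beta)$ and $e_j=\deg\beta$. Each $e_k$, $k\in D$, grows by $\deg\beta^{(k)}$. Outside $D\cup\{j\}$, the degrees are unchanged, as are all pairs that do not depend on $\varphi$.

Moreover, wherever the old value is defined, the new value has the following limit as $\epsilon\to0$.

- If $\beta(\lambda)\ne0$, the limit is the old value.
- If $\beta^{(k)}(\lambda)=0$, it is the old value with entry $j$ replaced by $\infty$ and entry $k$ replaced by the unique point that makes $\Psi$ vanish.

*Proof:* Replace $c_j$ by $(\epsilon\alpha,\beta)$. For $k\in D$, replace $c_k^\varphi$ by $\beta^{(k)}c_k^\varphi+\epsilon\eta_k$, where $\eta_k$ is a pair of real polynomials of degree less than $\deg\beta^{(k)}$. Let $\Phi$ be the resulting value of $\Psi$.

Let $\Psi_{jk}(x,y)$ denote $\Psi(c^\varphi)$ with the arguments $j,k$ replaced by $x,y$. Let $Z$ denote $\Psi(c^\varphi)$ with argument $j$ replaced by $(1,0)$. Define

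$$\Lambda_1=\sum_{k\in D}\frac{\beta}{\beta^{(k)}}\Psi_{jk}((1,0),\eta_k),\qquad\Lambda_2=\sum_{k\in D}\frac{\beta}{\beta^{(k)}}\Psi_{jk}((0,1),\eta_k).$$

By multilinearity,

$$\Phi=\beta\big(\beta\varphi+\epsilon\Lambda_2+O(\epsilon^2)\big)+\epsilon\alpha\big(\beta Z+\epsilon\Lambda_1+O(\epsilon^2)\big).$$

Write $\Phi=\Phi_0+\beta\Phi_1+\beta^2\Phi_2$, with $\Phi_0,\Phi_1$ of degree less than $\deg\beta$. The map $(\varphi,\eta)\mapsto(\Phi_0/\epsilon^2,\Phi_1/\epsilon,\Phi_2)$ acts between spaces of equal dimension. It extends smoothly to $\epsilon=0$, where it equals

$$\big(\operatorname{rem}(\alpha\Lambda_1,\beta),\ \operatorname{rem}(\Lambda_2+\alpha Z,\beta),\ \varphi\big).\tag{4}$$

At $\varphi=0$, the first two components are affine in $\eta$. If their linear part vanishes at $\eta$, then the $2\times2$ matrix of $\Psi_{jk}$ annihilates $\eta_k$ modulo $\beta^{(k)}$. Its determinant is coprime to $\beta^{(k)}$, so $\eta_k=0$. Hence (4) has a zero $(0,\eta^*)$ with invertible Jacobian.

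By the implicit function theorem, for small $\epsilon>0$ the map $\Phi$ has a zero with invertible Jacobian, which tends to $(0,\eta^*)$. The local inverse of $\Phi$ gives the new chart.

It remains to find the limiting values. Only entry $k$ at a root $\lambda$ of $\beta^{(k)}$ needs an argument. There, the new pair divided by $\epsilon$ tends to $\eta_k^*(\lambda)$. We have $c_k^0(\lambda)\ne0$ and $\Psi_{jk}((0,1),c_k^0)=0$, so nondegeneracy gives $Z(\lambda)\ne0$. The second component of (4) therefore gives $\eta_k^*(\lambda)\ne0$. The first gives $\Psi_{jk}((1,0),\eta_k^*)(\lambda)=0$, as claimed. ∎

### C. A degree computation

The following map describes perturbations near a point at which several controllers cancel a pole or zero.

**Lemma 4.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $m_1,\dots,m_k\ge1$. Let $h_j(u)$ range over the polynomials over $\mathbb K$ of degree at most $m_j$ with $h_j(0)=0$. Given nonzero coefficients $\varpi_S\in\mathbb K$, consider

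$$W(h)=\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}\varpi_S\prod_{j\in S}h_j$$

as a map into the polynomials of degree at most $\sum m_j$ that vanish at $0$. Then $W^{-1}(0)=\{0\}$. The Brouwer degree of $W$ is nonzero if $\mathbb K=\mathbb C$, if $k=1$, or if all $m_j$ are even.

*Proof:* Set $\deg0=0$. The term with $S=\{j:h_j\ne0\}$ has strictly the highest degree, so

$$\deg W(h)=\sum_j\deg h_j.\tag{5}$$

Thus zero is the only root. Since $W$ commutes with the dilations $h(u)\mapsto h(\tau u)$, it is also proper. The complex case follows from holomorphy, and the case $k=1$ from linearity.

For the remaining case, let $W_\ell$ be the corresponding map with degree bounds $0\le\ell_j\le m_j$. Order its variables first by $j$ and then by increasing power, and order its components by increasing power. For a word $w$ in the letters $1,\dots,k$, let $\operatorname{inv}(w)$ be its number of inversions.

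We claim that there are $\epsilon_1,\epsilon_2,\ldots>0$ with the following property. Whenever $\sum\ell_j=L$, the polynomial $f_L=\sum_{t\le L}\epsilon_tu^t$ is a regular value of $W_\ell$. Its preimages correspond to the words with $\ell_j$ letters $j$, and the Jacobian at the preimage with word $w$ has sign

$$(-1)^{\operatorname{inv}(w)}\prod_{j:\,\ell_j>0}\sigma_j^{\ell_j},\tag{6}$$

where $\sigma_j$ is the sign of the leading coefficient of $h_j$.

The claim is trivial for $L=0$. Suppose that it holds for $L-1$, and let $J=\{j:\ell_j>0\}$. By (5), the preimages of $f_{L-1}$ under $W_\ell$ are exactly its preimages under the maps in which one bound $\ell_j$, $j\in J$, is lowered by one. Append the letter $j$ to the word of each such preimage.

Let $\gamma_i$ be the coefficient of $u^{\ell_i}$ in $h_i$. The last component of $W_\ell$ is $\varpi_J\prod_{i\in J}\gamma_i$, and only the factor $\gamma_j$ vanishes at this preimage. Expanding along the last row shows that the Jacobian is the previous one multiplied by

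$$(-1)^{\sum_{i>j}\ell_i}\ \varpi_J\prod_{i\in J\setminus\{j\}}\gamma_i\ne0.$$

The exponent is the number of inversions created by the appended letter.

For small $\epsilon_L>0$, these preimages persist as preimages of $f_L$, and by properness there are no others. The coefficient $\gamma_j$ acquires the sign of $\varpi_J\prod_{i\in J\setminus\{j\}}\gamma_i$. If $\ell_j\ge2$, the previous leading coefficient of $h_j$ had the same sign, because $\epsilon_{L-1}>0$. This proves (6).

If all $m_j$ are even, the degree is therefore $\sum_w(-1)^{\operatorname{inv}(w)}$. Group the positions as $(1,2),(3,4),\dots$, and swap the first pair that contains two different letters. This involution reverses signs. The words to which it does not apply consist of doubled letters and have sign $+1$. Hence the sum is positive. ∎

### D. From a chart to arbitrary pole placement

Let $\theta_i=(a_i,b_i)$.

**Lemma 5.** Consider a chart with degrees $e_i$. Let $a_i=\alpha_ia_i'$ and $b_i=\beta_ib_i'$ be real factorizations with $\deg\alpha_i=\deg\beta_i\le e_i$, such that $\alpha_i\mid c_{i1}^\varphi$ and $\beta_i\mid c_{i2}^\varphi$ for all $\varphi$. Let $\Delta_i$ be a nonzero real polynomial of degree $d_i$ divisible by $a_i'b_i'$. Suppose that:

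(P) Every real root common to several $\Delta_i$ has even multiplicity in each of them.

(N) For every $\lambda\in\mathbb C$ and every nonempty $S\subseteq\{i:\Delta_i(\lambda)=0\}$, the function $\Psi$ is nonzero at the tuple with entries $\theta_i(\lambda)$ for $i\in S$ and $c_i^0(\lambda)$ for $i\notin S$.

Set $r_i=e_i+d_i-n_i$ and $d=\sum d_i$. Then every small $f\in\mathcal P_{e+d}$ equals $\Psi(\tilde c)$ for an admissible $\tilde c$, which can be chosen so that $\tilde c_i\to\Delta_ic_i^0$ as $f\to0$. In particular, $r$ is assignable. It remains assignable if any entries $r_i$ with $d_i>0$ are increased.

*Proof:* For $\xi_i\in\mathcal P_{d_i-1}$, define

$$\tilde c_i=\Delta_ic_i^\varphi+\big(a_i\operatorname{rem}(\xi_i,\Delta_i/a_i'),\ b_i\operatorname{rem}(\xi_i,\Delta_i/b_i')\big).$$

This tuple is admissible. The second summand differs from $\xi_i\theta_i$ by $\Delta_i$ times a linear function of $\xi_i$.

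Let $\lambda$ range over the roots of $\Delta=\prod\Delta_i$ with $\operatorname{Im}\lambda\ge0$. Write

$$\Delta_i(\lambda+v)=\kappa_{i\lambda}v^{m_{i\lambda}}+\text{higher powers},\qquad\kappa_{i\lambda}\ne0,$$

and let $m_\lambda=\sum_im_{i\lambda}$. Let $\eta_{i\lambda}$ be polynomials of degree less than $m_{i\lambda}$, which are real if $\lambda$ is real and complex otherwise. For $\tau>0$, Hermite interpolation gives a unique $\xi_i\in\mathcal P_{d_i-1}$ such that

$$\xi_i(\lambda+\tau v)\equiv\tau^{m_{i\lambda}}\eta_{i\lambda}(v)\pmod{v^{m_{i\lambda}}}\quad\text{for all }\lambda.$$

All prescribed Taylor coefficients are $O(\tau)$, so $\xi_i=O(\tau)$. Consequently, as $\tau\to0$,

$$\tau^{-m_{i\lambda}}\tilde c_i(\lambda+\tau v)\to\kappa_{i\lambda}v^{m_{i\lambda}}c_i^\varphi(\lambda)+\eta_{i\lambda}(v)\theta_i(\lambda),\tag{7}$$

uniformly for $(\varphi,\eta)$ in compact sets.

On $\mathcal P_{e+d}$, use the linear coordinates $\operatorname{quo}(f,\Delta)$ and $\tau^{-m_\lambda}f(\lambda+\tau v)\bmod v^{m_\lambda}$. For $f=\Psi(\tilde c)$, the first coordinate tends to $\varphi$. By (7), the coordinate at $\lambda$ tends to

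$$\sum_{\emptyset\ne S\subseteq\{i:\,m_{i\lambda}>0\}}\varpi_{S\lambda}(\varphi)\prod_{i\in S}\eta_{i\lambda}(v)\prod_{i\notin S}v^{m_{i\lambda}}.\tag{8}$$

Here $\varpi_{S\lambda}$ is continuous, and $\varpi_{S\lambda}(0)$ is $\prod_{i\notin S}\kappa_{i\lambda}$ times the number in (N). Thus it is nonzero for small $\varphi$. After division by $v^{m_\lambda}$ and the substitution $u=1/v$, expression (8) is a map as in Lemma 4.

On a small ball, the limit map therefore vanishes only at $(\varphi,\eta)=0$. Deforming $\varpi_{S\lambda}(\varphi)$ to $\varpi_{S\lambda}(0)$ shows that its degree is, up to sign, the product of the degrees in Lemma 4. By (P), this product is nonzero. For small $\tau$, uniform convergence gives the same degree for the actual map, so its image contains a neighborhood of zero. Since the ball and $\tau$ can be arbitrarily small, the convergence statement also follows.

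Finally, let $d_i>0$. By (N), the polynomial obtained from $\Psi(c^0)$ by replacing $c_i^0$ with $\theta_i$ is not identically zero. Choose a real $\lambda$ at which neither this polynomial nor $\Delta$ vanishes. Multiplying $\Delta_i$ by $\zeta-\lambda$ preserves (P) and (N) and increases $r_i$ by one. ∎

The *standard choice* of $\Delta_i$ is $a_i'b_i'$ multiplied by one extra linear factor for each of its shared real roots of odd multiplicity. It satisfies (P).

## IV. DISTRIBUTION OF THE CONTROLLER STATES

### A. Pole placement on directed graphs

**Theorem 1.** Let Assumptions 1 and 2 hold. The vector $r$ is assignable if

$$r_i\ge n_i-\nu_i+\omega_i+1\quad\text{for all }i,\qquad\sum_{i=1}^N(r_i-\omega_i-1)\ge n.$$

*Proof:* Let $t_i$ be the largest even integer not exceeding $r_i-n_i-\omega_i$. Then $t_i\ge-\nu_i$ and $\sum t_i\ge0$, so $D=\{i:t_i\ge0\}$ is nonempty. For $i\in D$, set $\alpha_i=\beta_i=1$.

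For $j\notin D$, choose real factors $\alpha_j$ of $a_j$ and $\beta_j$ of $b_j$, both of degree $-t_j$, whose roots are simple poles and simple unshared zeros, respectively. They exist because a real polynomial has real factors of every even degree up to its own. Split all $\beta_j$ into real quadratic factors, and distribute these so that $k\in D$ receives at most $t_k/2$ of them.

Start from the initial chart and apply Lemma 3 successively to all $j\notin D$, with parameters $\epsilon_j$. Different $\beta_j$ have disjoint roots. If the earlier parameters are small, the values at the roots of the next $\beta_j$ are therefore close to $V^0$. Lemma 2(b) then gives the required nondegeneracy.

Take the standard $\Delta_i$, and let $\lambda$ be a root of one of them. It is not a root of any $\beta_j$, so the final value $V$ at $\lambda$ is as close to $V^0$ as we wish. In (N), each entry in $S$ is replaced by $\infty$ at a zero and by $0$ at a pole. If $S$ meets $D$, or if some entry is replaced by $\infty$, then (N) follows from Lemma 2(b) and continuity.

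Otherwise, $S$ consists of followers outside $D$ with a pole at $\lambda$. Since $\Psi(V)=0$, setting their entries to zero gives

$$-\sum_{j\in S}\big(\pi_j+o(1)\big)\,\epsilon_j\frac{\alpha_j(\lambda)}{\beta_j(\lambda)},\tag{9}$$

where $\pi_j>0$ is taken from (3) at $V^0$. Each $\alpha_j(\lambda)$ is nonzero because $\alpha_j$ is coprime to $a_j'$. Choose each $\epsilon_j$ sufficiently small relative to its predecessors. Then the earliest term dominates in each of the finitely many sums (9), and (N) holds.

For $j\notin D$, we have $e_j=-t_j$ and $d_j\le2(n_j+t_j)+\omega_j$. For $k\in D$, we have $e_k\le t_k$ and $d_k=2n_k+\omega_k$. In both cases,

$$e_i+d_i-n_i\le n_i+\omega_i+t_i\le r_i.$$

Every $\Delta_i$ vanishes at $\zeta=0$, so all $d_i$ are positive. Lemma 5 completes the proof. ∎

### B. Pole placement with static followers

We next allow followers to be static even when all their zeros are shared. Let $F$ be the complement of $D$. The *size* of a zero is its multiplicity if it is real or infinite, and twice its multiplicity otherwise. Let $\gamma\ge1$ be an integer bounding the sizes of the zeros of each follower in $F$.

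**Theorem 2.** Let Assumptions 1 and 2 hold, and let $D$ be nonempty. Suppose that $F$ can be numbered $1,\dots,f$ so that $D\cup\{j+1,\dots,f\}$ induces a strongly connected subgraph for each $j=0,\dots,f$. This holds whenever the graph is undirected and $D$ is connected. Then $r$ is assignable if

$$r_j=0\ \ (j\in F),\qquad r_i\ge n_i+\omega_i\ \ (i\in D),\qquad\sum_{i\in D}(r_i-\omega_i-\gamma+1)\ge n.$$

*Proof:* In the undirected case, number $F$ by decreasing distance from $D$.

Split each $b_j$, $j\in F$, into pairwise coprime real factors of degree at most $\gamma$. Assign these factors one at a time to members $k\in D$, each of which has capacity $r_k-n_k-\omega_k$. If some factor did not fit, every remaining capacity would be at most $\gamma-1$. By the last hypothesis, the assigned degrees would then already total at least $\sum_{j\in F}n_j$, a contradiction.

Start from the initial chart and apply Lemma 3 with $(\alpha,\beta)=(a_j,b_j)$ for $j=1,\dots,f$. We claim that, after step $j$, the value at each pole or zero $\lambda$ of any follower can be made arbitrarily close to a fixed critical point whose infinite entries lie in $\{1,\dots,j\}$.

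This holds initially. Before step $j$, the component $K$ of such a point contains $D\cup\{j,\dots,f\}$. Lemma 2(b) therefore allows us to apply Lemma 3. If $b_j(\lambda)\ne0$, we keep the same critical point. Otherwise, Lemma 3 changes the value as in Lemma 2(c), which applies because $D\cup\{j+1,\dots,f\}$ is strongly connected. The new entry $k$ depends continuously on the other entries, which proves the claim.

In Lemma 5, take $(\alpha_j,\beta_j)=(a_j,b_j)$ and $\Delta_j=1$ for $j\in F$. For $i\in D$, take $\alpha_i=\beta_i=1$ and the standard $\Delta_i$. In (N), entries in $D$ are replaced by $0$ or $\infty$. These entries are negative at a critical point, so (N) follows from Lemma 2(b) and continuity.

The resulting orders are zero on $F$. On $D$ they are $n_i+\omega_i+e_i\le r_i$, and Lemma 5 allows us to increase them to $r_i$. ∎

### C. Stabilization with dynamic controllers at arbitrary nodes

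**Theorem 3.** Let Assumptions 1 and 2 hold, and let $D$ be any nonempty set, with complement $F$. Suppose that no finite zero with nonnegative real part of a follower in $F$ is shared. Then $r$ is stabilizing if

$$r_j\ge\rho_j-1\ \ (j\in F),\qquad r_i\ge n_i+\omega_i\ \ (i\in D),\qquad\sum_{i\in D}(r_i-\omega_i-1)\ge n-|F|.$$

*Proof:* We return to the variable $s$. Unused states can be added as stable decoupled modes, so it suffices to construct controllers of order at most $r_i$.

*Step 1: a limiting polynomial.* For $j\in F$, choose a Hurwitz polynomial $l_j$ of degree $\rho_j-1$ such that $\tilde b_j=l_jb_j$ is monic. For $i\in D$, let $E_i$ be $a_ib_i$ multiplied by $s-\lambda$ for each finite point $\lambda$ counted by $\omega_i$. As an element of $\mathcal P_{2n_i+\omega_i}$, it corresponds to the standard $\Delta_i$. Its degree in $s$ is at most $2n_i+\omega_i-2$, since its root at infinity has positive even multiplicity.

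With $\pi_S$ taken from (3) at $V^0$, define

$$E=\prod_{i\in D}E_i,\qquad Y=\prod_{j\in F}\tilde b_j,\qquad X=\sum_{j\in F}\pi_ja_jY/\tilde b_j.$$

By the hypothesis on the zeros, $\Gamma=\gcd(Y,XE)$ has no root with nonnegative real part.

For $i\in D$, let $t_i\ge0$ be the largest even integer not exceeding $r_i-n_i-\omega_i$. Set $t=\sum t_i$ and $d=\sum_{i\in D}(2n_i+\omega_i+t_i)$. Then $t\ge\deg Y$, and $\deg(EQ)\le d-2$ for $Q\in\mathcal P_t$. Also $\deg X\le\deg Y+1$. By Bézout's identity, the linear map

$$\mathcal P_d\times\mathcal P_t\ni(\varphi,Q)\mapsto Y\varphi+XEQ\tag{10}$$

is onto the multiples of $\Gamma$ in $\mathcal P_{d+\deg Y}$.

Hence (10) is Hurwitz of degree $d+\deg Y$ on a nonempty open set, on which the coefficient $\varphi_d$ of $s^d$ in $\varphi$ is nonzero. Choose a point of this set where $Q$ has degree $t$, has simple roots, and is coprime to $(s-s_0)E\prod_{i\in D}(a_i+\mu b_i)$. Factor $Q=\prod_{i\in D}Q_i$ into real polynomials of degrees $t_i$.

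*Step 2: the controllers.* Apply Lemma 5 to the initial chart, with $\alpha_i=\beta_i=1$ and with $\Delta_i$ corresponding to $E_iQ_i$ for $i\in D$. For $j\in F$, keep the pair $(0,1)$ fixed. Formally, we take $a_j=b_j=\Delta_j=1$ in that lemma, which does not affect the proof of its first assertion.

Condition (P) holds. Condition (N) holds at the poles and zeros by Lemma 2(b). It holds at the roots of $Q_i$ because $\pi_i(a_i+\mu b_i)\ne0$ there. We obtain pairs $c_i^\epsilon=(a_ip_i,b_iq_i)$, $i\in D$, with

$$c_i^\epsilon\to E_iQ_i\,(-\mu,1)\quad\text{as }\epsilon\downarrow0,\qquad\Psi_\emptyset=\epsilon\varphi.$$

Here $\Psi_S$ denotes $\Psi$ at the pairs $c_i^\epsilon$ on $D$, $(1,0)$ on $S\subseteq F$, and $(0,1)$ on $F\setminus S$. For nonempty $S$, we have $\Psi_S\to\pi_SEQ$.

The coefficient of $s^d$ in $\Psi_S$ is $\kappa\det H_{F\setminus S}$, where $\kappa$ is the product of the coefficients of $s^{n_i+\omega_i+t_i}$ in the $p_i$. Taking $S=\emptyset$ gives $\kappa=\epsilon\varphi_d/\det H_F\ne0$. Thus the controllers in $D$ are proper and have order at most $r_i$.

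Give each $j\in F$ the controller $l_j/\epsilon$, which may be improper for the moment. Up to a constant factor, the closed-loop polynomial is

$$\chi^\epsilon=\sum_{S\subseteq F}\epsilon^{|S|}\Psi_S\prod_{j\in S}a_j\prod_{j\in F\setminus S}\tilde b_j.$$

Its degree is $d+\deg Y+|F|$.

*Step 3: stability.* The polynomial $\chi^\epsilon/\epsilon$ tends to (10), which accounts for $d+\deg Y$ stable roots.

The coefficient of $s^{d-1}$ in each $\Psi_S$ tends to zero, and the lower coefficients remain bounded. Therefore

$$\epsilon^{d-1}\Psi_S(v/\epsilon)\to\frac{\varphi_d\det H_{F\setminus S}}{\det H_F}\,v^d,$$

and consequently

$$\epsilon^{d-1+\deg Y}\chi^\epsilon(v/\epsilon)\to\frac{\varphi_d}{\det H_F}\,v^{d+\deg Y}\det(vI+H_F).$$

The remaining $|F|$ roots, multiplied by $\epsilon$, thus tend to the eigenvalues of $-H_F$. These are stable, so $\chi^\epsilon$ is Hurwitz for small $\epsilon$.

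Fix such an $\epsilon$, and divide each $l_j$ by $(1+\tau s)^{\rho_j-1}$. The controllers in $F$ become proper, of order $\rho_j-1$. As $\tau\downarrow0$, the closed-loop polynomial tends to $\chi^\epsilon$. Since the unfiltered loops are strictly proper, its rescaling at $s=v/\tau$ tends to a nonzero multiple of $v^{\deg\chi^\epsilon}\prod_{j\in F}(1+v)^{\rho_j-1}$. Hence the additional roots are also stable. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let the followers be generic.

(a) Every $r$ with $r_i\ge3$ and $\sum r_i\ge n+2N$ is assignable.

(b) Every $r$ with $r_i\ge0$ and $\sum r_i\ge2n+N$ is stabilizing.

*Proof:* Part (a) is Theorem 1 with $\omega_i=1$ and $\nu_i=n_i-1$. For (b), the set $D=\{i:r_i>n_i\}$ is nonempty, and

$$\sum_{i\in D}(r_i-2)\ge2n+N-\sum_{j\in F}n_j-2|D|\ge n.$$

Theorem 3 applies. ∎

## V. DATA-BASED SYNCHRONIZATION OF HETEROGENEOUS SYSTEMS

Collect noise-free input, state, state derivative and output data from each follower, using a PCPE input of order $n_i+1$. By Lemma 1,

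$$[B_i\ \ A_i]=\mathcal H_T(\dot x_i)\begin{bmatrix}\mathcal H_T(u_i)\\ \mathcal H_T(x_i)\end{bmatrix}^{\dagger},\qquad C_i=\mathcal H_T(y_i)\mathcal H_T(x_i)^\dagger,$$

where $\dagger$ denotes a right inverse. As in [1], assume that $\mathcal H_T(x_0)$ has full row rank, so that $A_0=\mathcal H_T(\dot x_0)\mathcal H_T(x_0)^\dagger$. The data and $H$ then determine (1) and all the conditions above. State measurements are needed only in this experiment.

Let $\psi_0$ be the minimal polynomial of $A_0$. For each $i$, choose a real monic divisor $\psi_i$ of $\psi_0$ such that $\psi_0\mid a_i\psi_i$. Choose monic polynomials $f_i$ with $\deg f_i=\deg\psi_i$, whose roots are negative, pairwise distinct, and different from all poles and zeros of the followers. Define $\bar P_i=P_if_i/\psi_i$.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that the eigenvalues of $A_0$ have nonnegative real parts and are not zeros of any follower. If $r$ satisfies the conditions of Theorem 1, 2 or 3 for the plants $\bar P_i$, then Problem 2 is solved by controllers of orders $r_i+\deg\psi_i$. If $\psi_i=\psi_0$ for all $i$, the same controllers solve it under all sufficiently small perturbations of the follower matrices and graph weights.

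*Proof:* The fraction $f_ib_i/(\psi_ia_i)$ is coprime, so the chosen theorem gives stabilizing controllers $q_i/p_i$ for the plants $\bar P_i$. Use $f_iq_i/(\psi_ip_i)$ as the controller of follower $i$.

The closed loop is stable, so each solution converges to a steady state annihilated by $\psi_0(d/dt)$. This steady state satisfies

$$(a_i\psi_ip_i)(d/dt)\,y_i=-(b_if_iq_i)(d/dt)\,\delta_i,$$

whose left side vanishes. Moreover, $b_if_iq_i$ is coprime to $\psi_0$, since a common root would make row $i$ in (1) vanish and be an unstable closed-loop pole. Thus $\delta_i=0$ in steady state. Since $\delta=H(y-\mathbf 1y_0)$ and $H$ is nonsingular, synchronization follows.

Small perturbations preserve stability. If $\psi_i=\psi_0$, they also preserve the divisibility used above. ∎

## VI. EXAMPLES

Consider ten generic followers on any graph satisfying Assumption 2. One has order 91 and the others have order one, so $n=100$. Placing the poles of the large follower in a loop of its own would require at least 90 controller states. By Corollary 1, twelve states at each follower suffice to place all poles of the network. Any other distribution of these 120 states also works if each follower receives at least three. The lower bound (2) is 90.

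Next, take the double-integrator leader and the first two follower models from the simulation in [1]:

$$P(s)=\frac1{s^2(s+1)},\qquad P(s)=\frac2{s^2(s+10)}.$$

Connect 100 followers of these two types by any connected undirected graph with a pinned node, and choose a connected set $D$ of ten followers. Here $n=300$, $\omega_i\le2$ and $\gamma=3$, and we may take $\psi_i=1$. By Theorems 2 and 4, synchronization with arbitrary closed-loop poles is possible with 90 static gains and ten controllers of order 34. These 340 states can be redistributed freely within $D$, as long as each member keeps five. The lower bound (2) is 200.

## VII. CONCLUSIONS

Strongly connected single-input single-output agents can pool their controller states without communicating. For generic agents with at least three states each, pole placement is governed by the total number of states, up to a gap of three per agent. Static agents are possible under a condition on the graph or, for stabilization, a condition on their zeros.

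The construction is centralized and uses large gains and near cancellations. It provides neither an efficient algorithm nor a quantitative noise margin. The cases of multivariable agents, and of static agents with shared unstable zeros when the graph condition of Theorem 2 fails, are not settled here.
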